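# Online Risk Minimization with the Optimal Number of Updates on Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Guo proved that, for a bounded Lipschitz loss and \*-mixing observations, a combination of random search and gradient descent settles on an $\epsilon$-optimal hypothesis after finitely many updates. Their theorem does not bound the number of updates, and we show that it can be exponential in the dimension $d$. In this paper we give an algorithm that reaches the same conclusion for a larger class of data, including all stationary ergodic sequences, with one loss evaluation per observation. Its number of updates has mean $O(d\epsilon^{-1}\log\epsilon^{-1})$ and an exponential tail, uniformly over all stationary processes. For every $d\ge2$ we prove that no algorithm can improve this order, even on \*-mixing data. We also show that convergence to an exact minimizer cannot be guaranteed under \*-mixing.

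**Key Words:** ERM, random search, stationary process, number of updates, upcrossing inequality

## 1 Introduction

Empirical risk minimization (ERM) is justified by the uniform convergence of empirical risks to the expected risk. This convergence is well understood for independent observations [1], for mixing observations [2] and, without rates, for ergodic observations [3]. An online learner faces a further question: does the hypothesis it holds ever stop changing, and how many times is it replaced before then?

Wang and Guo [4], building on the threshold technique of Guo [5], answered the first half of this question. For a bounded Lipschitz loss and stationary \*-mixing data, their algorithm RSAGD almost surely makes finitely many updates and ends within $\epsilon$ of the minimal risk. They asked for a smaller cost per iteration and for weaker dependence assumptions. Their proof uses mixing only through uniform convergence, so it extends directly to ergodic data, but it remains qualitative. Quantitative results assume more about the data. For instance, Duchi et al. [6] and Chau et al. [7] use mixing rates, and the recent random search theory of Zhou and Jiang [8] and Zhou and Spall [9] uses independent sub-Gaussian noise.

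Ergodic averages have no universal convergence rate, but the number of their fluctuations obeys universal bounds. These are due to Bishop [10], Ivanov [11], Jones et al. [12], and Kalikow and Weiss [13]; Hochman [14] treated subadditive sequences. Applied to each point of a net of hypotheses, such scalar bounds grow with the size of the net, hence exponentially in $d$. Online learning with few switches [15] has logarithmic dependence on the number of hypotheses, but it controls regret over a finite horizon.

To our knowledge, the optimal number of updates for stationary data has not been determined before. We show that it is of order $d\epsilon^{-1}\log\epsilon^{-1}$ for $d\ge2$. The upper bound rests on an inequality of Ivanov's type for the best hypothesis in hindsight, which does not depend on the number of hypotheses. The lower bound converts a martingale of Lipschitz functions into a mixing sequence.

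Sect. 2 gives the notation and the algorithm. Sect. 3 proves the upper and lower bounds. Sect. 4 compares the result with RSAGD and with exact minimization, and Sect. 5 concludes.

## 2 Preliminaries

Let $\{z_t,t\ge1\}$ be a stationary sequence in a measurable space $Z$, and let $D\subset\mathbb R^d$ be compact. For a loss $\ell(w,z)$, measurable in $z$, put

$$L(w)=E\ell(w,z_1),\qquad L_t(w)=\frac1t\sum_{i=1}^t\ell(w,z_i),\qquad S(\epsilon)=\{w\in D:L(w)\le L^*+\epsilon\},$$

where $L^*=\inf_DL$. Logarithms are natural unless a base is shown.

**Definition 2.1 ([16]):** The sequence is *\*-mixing* if there is $\phi(m)\to0$ such that $|P(A\cap B)-P(A)P(B)|\le\phi(m)P(A)P(B)$ for all large $m$, all $n$, all $A\in\sigma(z_1,\dots,z_n)$ and all $B\in\sigma(z_{n+m})$.

Let $\mathcal H$ be the class of sequences $z_t=f(\xi_t)$, where $\xi_t$ is a stationary finite Markov chain whose transition probabilities are all positive. These sequences are ergodic and \*-mixing, with $\phi(m)$ decaying geometrically.

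**Definition 2.2:** A *learner* computes $w_t\in D$ from $z_1,\dots,z_t$ and an independent random seed. It may know $\ell$. It is *$\epsilon$-consistent* on a class of sequences if $P(w_t\in S(\epsilon))\to1$ for each sequence in the class. Its *number of updates* is

$$U=\#\{t\ge1:w_t\ne w_{t-1}\}.$$

We call our algorithm LRS, for lazy random search. Its inputs are $\epsilon>0$ and a dense sequence $u_1,u_2,\dots$ in $D$. Put

$$B_j=\{2^j+1,\dots,2^{j+1}\},\qquad K_j=\lfloor2^{j/3}\rfloor,\qquad\pi(i)=\frac1{i(i+1)}.$$

LRS keeps an index $\kappa$ and a finitely supported weight vector $\nu$, and always outputs $w_t=u_\kappa$. Initially $\kappa=1$ and $\nu$ is the unit mass at $1$. For $j=0,1,\dots$ it does the following.

1. For each $t\in B_j$, draw $I_t$ independently and uniformly from $\{1,\dots,K_j\}$, and accumulate
$$\hat L_j(i)=\frac{K_j}{2^j}\sum_{t\in B_j}\mathbf 1\{I_t=i\}\,\ell(u_i,z_t),\qquad i\le K_j.$$
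2. At the end of the block, form $G_j=\{i\le K_j:\hat L_j(i)\le\min\hat L_j+\epsilon\}$ and set $\nu(i)=0$ for $i\notin G_j$.
3. If $\kappa\notin G_j$, *redraw*: set
$$\nu\leftarrow\frac34\frac{\nu}{\|\nu\|_1}+\frac14\pi(\cdot\mid G_j),\tag{1}$$
or $\nu\leftarrow\pi(\cdot\mid G_j)$ if $\nu=0$, and draw a new $\kappa$ from $\nu$.

Thus LRS evaluates the loss once per observation and stores no observations. Besides the candidates, it keeps $O(t^{1/3})$ numbers at time $t$.

Keeping averages at a growing list of points goes back to Devroye [17]. Steps 2 and 3 adapt the randomized marking idea of [18, 19] and the weight sharing of [20].

**Assumption 2.1:** $\ell(\cdot,z)$ is continuous, and $H(z)=\sup_w|\ell(w,z)|$ satisfies $EH(z_1)^2<\infty$.

**Assumption 2.2:** $L_t(w)\to L(w)$ a.s. for each $w\in D$.

**Assumption 2.3:** $|\ell(w,z)|\le M$ and $|\ell(w,z)-\ell(w',z)|\le\Lambda|w-w'|$ for all $w,w',z$.

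Given Assumption 2.1, Assumption 2.2 holds for all ergodic sequences by Birkhoff's theorem, and for all \*-mixing sequences by the strong law [16, Theorem 3.3.2]. Assumption 2.3 is the boundedness and Lipschitz condition of [4], and it implies Assumption 2.1. LRS uses neither $M$ nor $\Lambda$.

Let $K(r)$ be the least $K$ such that every point of $D$ is within distance $r$ of $\{u_1,\dots,u_K\}$. Suppose that $D$ lies in a ball of radius $R$ and that each $u_{i+1}$ is a point of $D$ farthest from $\{u_1,\dots,u_i\}$. Then the first $K(r)$ points are more than $r$ apart, and comparing volumes gives

$$K(r)\le(1+2R/r)^d.\tag{2}$$

## 3 Main results

We start with a lemma about the best choice in hindsight. Let $g_t:\{1,\dots,K\}\to[1,2]$ be a stationary sequence of random functions, and let $0<\lambda\le1$. For a path $v\in\{1,\dots,K\}^T$ define

$$k_t(v)=\#\{s:t\le s<T,\ v_s\ne v_{s+1}\},\qquad C(v)=\sum_{t=1}^T(1+\lambda)^{k_t(v)}g_t(v_t).$$

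Let $v^T$ be the lexicographically first minimizer of $C$, and let $N_T=k_1(v^T)$ be its number of changes.

**Lemma 3.1:** (a) $\liminf_{T\to\infty}E(1+\lambda)^{N_T}\le2$.

(b) If $2n\le T$ and $v^T_t=i$ for $n<t\le2n$, then for every $i'\le K$,

$$\sum_{t=n+1}^{2n}g_t(i)\le\sum_{t=n+1}^{2n}g_t(i')+8\lambda n.$$

*Proof.* (a) As in Bishop's method [10], we compare an extremal quantity with its shift. Let $V_T=C(v^T)$ and $V_0=0$. The first term of $C(v^T)$ is at least $(1+\lambda)^{N_T}$. The other terms form the cost of a path for $g_2,\dots,g_T$. Stationarity therefore gives

$$E(1+\lambda)^{N_T}\le EV_T-EV_{T-1}.$$

A constant path shows that $V_n\le2n$. Hence $\sum_{T=1}^nE(1+\lambda)^{N_T}\le2n$ for every $n$, which proves (a).

(b) Write $\Sigma(i)$ for the sum on the left. The terms of $C(v^T)$ with $n<t\le2n$ have a common weight $\omega$. Let $A$ be the sum of the terms with $t\le n$. Replacing the first $n$ entries of $v^T$ by $i$ leaves the later terms unchanged, so optimality gives $A\le2\omega n$.

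Now replace $i$ by $i'$ on $n<t\le2n$ only. The terms with $t>2n$ are unchanged. The weight $\omega$ grows by a factor of at most $1+\lambda$, and the earlier weights by a factor of at most $(1+\lambda)^2$. Thus

$$A+\omega\Sigma(i)\le(1+\lambda)^2A+(1+\lambda)\omega\Sigma(i').$$

It follows that $\Sigma(i)-\Sigma(i')\le3\lambda A/\omega+\lambda\Sigma(i')\le8\lambda n$. □

Next we bound the number of redraws while one candidate stays acceptable. Let $\mathcal G=\sigma(z_t,I_t:t\ge1)$. The sets $G_j$ are $\mathcal G$-measurable, and the redraws use randomness independent of $\mathcal G$. For a set $J$ of block indices, let $U_J$ be the number of redraws in these blocks. Put $\beta=5/4$.

**Lemma 3.2:** Condition on $\mathcal G$. Suppose that $i\in G_j$ for all $j$ in a finite or infinite interval $J$. Then, whatever the draws before $J$, we have $E\beta^{U_J}\le(i+1)^4$.

*Proof.* Let the $k$th redraw in $J$ take place in block $\tau_k$ and use the distribution $\nu_k$. Put $Z_k=1/\nu_k(i)$ if this redraw exists, and $Z_k=0$ otherwise. By (1), $Z_1\le4i(i+1)$.

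Condition on the history just before the $k$th draw. For an index $y$, let $\sigma(y)=\inf\{j>\tau_k:y\notin G_j\}$, which may be infinite. If $\kappa$ is drawn, the next redraw occurs in block $\sigma(\kappa)$. The weight surviving at that moment is

$$Y=\nu_k\{y:\sigma(y)>\sigma(\kappa)\}.$$

By the symmetry between two independent samples from $\nu_k$, the conditional mean of $Y$ is at most $1/2$.

If $\sigma(\kappa)\in J$, then $i$ survives, and (1) gives $\nu_{k+1}(i)\ge3\nu_k(i)/(4Y)$. Hence in all cases $Z_{k+1}\le\frac43YZ_k$, and so

$$P(U_J\ge k)\le EZ_k\le4i(i+1)(2/3)^{k-1}.$$

Consequently

$$E\beta^{U_J}=1+\frac14\sum_{k\ge1}\beta^{k-1}P(U_J\ge k)\le1+6i(i+1)\le(i+1)^4.\qquad\square$$

These two lemmas give the upper bound.

**Theorem 3.1:** Run LRS on a stationary sequence.

(i) Under Assumptions 2.1 and 2.2, almost surely $U<\infty$ and $w_\infty=\lim_tw_t\in S(\epsilon)$.

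(ii) Let Assumption 2.3 hold, let $0<\epsilon\le M$, and put $K=K(\epsilon/(4\Lambda))$. Then, with no further condition on the sequence,

$$E\exp\left(\frac{\epsilon\,U}{750M\log(K+1)}\right)\le22,\qquad\text{and hence}\qquad EU\le2400\,\frac M\epsilon\log(K+1).\tag{3}$$

*Proof.* **Step 1: the sampling error.** Put

$$\bar L_j(w)=2^{-j}\sum_{t\in B_j}\ell(w,z_t),\qquad e_j=\max_{i\le K_j}|\hat L_j(i)-\bar L_j(u_i)|.$$

Given the whole sequence $\mathbf z$ of observations, the $e_j$ are independent and $\hat L_j(i)$ has mean $\bar L_j(u_i)$. Adding the variances over $i\le K_j$ gives

$$E[e_j^2\mid\mathbf z]\le\frac{K_j^2}{4^j}\sum_{t\in B_j}H(z_t)^2\le2^{-j/3}\cdot2^{-j}\sum_{t\in B_j}H(z_t)^2.\tag{4}$$

Thus $\sum_jEe_j^2<\infty$, and $e_j\to0$ a.s.

**Step 2: proof of (i).** The averages of a stationary sequence with integrable norm in a separable Banach space converge a.s. in norm (Mourier's theorem, see [21, Sect. 4.2]). Hence $L_t$ converges a.s. in $C(D)$. The function $L$ is continuous by dominated convergence, and Assumption 2.2 on a countable dense set identifies the limit as $L$. So $\bar L_j=2L_{2^{j+1}}-L_{2^j}\to L$ uniformly, a.s.

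Fix $i$ with $L(u_i)<L^*+\epsilon$. By Step 1, almost surely $i\in G_j$ for all large $j$. Lemma 3.2 then shows that there are finitely many redraws. The final index $\kappa$ lies in $G_j$ for all large $j$. Passing to the limit gives $L(u_\kappa)\le L(u_{i'})+\epsilon$ for every $i'$. By density, $u_\kappa\in S(\epsilon)$.

**Step 3: a conditional bound for (ii).** Apply Lemma 3.1 with

$$g_t(i)=\frac{3M+\ell(u_i,z_t)}{2M},\qquad\lambda=\frac{\epsilon}{32M}.$$

Let $j_0=\lceil3\log_2K\rceil$, so that $K_j\ge K$ for $j\ge j_0$. Fix $n\ge j_0$ and $T>2^{n+1}$. Call a block $j\in[j_0,n]$ *bad* if $e_j>\epsilon/8$, or if $v^T_t\ne v^T_{t+1}$ for some $t\in B_j$. The number $b$ of bad blocks is $\mathcal G$-measurable and satisfies

$$b\le N_T+N',\qquad N'=\#\{j:e_j>\epsilon/8\}.$$

The other blocks in $[j_0,n]$ form at most $b+1$ intervals. On each interval $v^T$ has a constant value $i\le K$. For a block $j$ in that interval, Lemma 3.1(b) and the definition of $K$ give

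$$\bar L_j(u_i)\le\min_{i'\le K}\bar L_j(u_{i'})+\frac\epsilon2\le\min_D\bar L_j+\frac{3\epsilon}4.$$

Since $e_j\le\epsilon/8$, we obtain $i\in G_j$.

Each block contains at most one redraw. Applying Lemma 3.2 to the intervals one after another, we get

$$E[\beta^{U_{[0,n]}}\mid\mathcal G]\le\beta^{j_0+b}(K+1)^{4(b+1)}\le(K+1)^{5b+6}.\tag{5}$$

Here we used $\beta^3<2$, which gives $\beta^{j_0}\le\beta K\le(K+1)^2$.

**Step 4: averaging over the data.** By (4) and Markov's inequality,

$$\sum_jP(e_j>\epsilon/8\mid\mathbf z)\le\frac{8M}\epsilon\sum_{j\ge0}2^{-j/6}\le\frac{74M}\epsilon.$$

Conditional independence then gives $E[(1+\lambda)^{N'}\mid\mathbf z]\le e^{74/32}<10.2$.

Let $s=\log(1+\lambda)/(5\log(K+1))$, so that $0<s<1$. Apply Jensen's inequality to (5), and note that $N_T$ depends only on $\mathbf z$. This yields

$$E\beta^{sU_{[0,n]}}\le E(1+\lambda)^{b+6/5}\le1.04\cdot10.2\cdot E(1+\lambda)^{N_T}.$$

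Take the lower limit in $T$ using Lemma 3.1(a), and then let $n\to\infty$. Every update is a redraw, so $E\beta^{sU}\le22$.

Finally, $\log(1+\lambda)\ge\epsilon/(33M)$ gives $s\log\beta\ge\epsilon/(750M\log(K+1))$. This proves the first bound in (3), and the second follows by Jensen's inequality. □

**Remark 1:** Under the hypotheses of [4, Theorem 3.1], both parts apply. Part (i) also covers unbounded and non-Lipschitz losses on all stationary ergodic sequences.

**Remark 2:** Gradient proposals can be retained. Put the dense sequence in the odd positions of the list. Fill each even position, when it is first needed, with any point of $D$ computed from earlier observations, such as a projected gradient iterate. These points are constant given $\mathbf z$, so the proof holds with $2K$ in place of $K$, Lemma 3.1 being applied to the odd positions.

We turn to the lower bound. The next lemma makes a learner see a martingale in reverse order, on widely separated time scales. Time scales adapted to a given procedure are a standard device in impossibility proofs for ergodic processes; see [22, 23].

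**Lemma 3.3:** Let $X_0,\dots,X_n$ be a Markov chain on a finite set $Z$, with $X_0$ deterministic. Let $F_x$, $x\in Z$, be continuous functions on $D$ with $E[F_{X_{k+1}}\mid X_k]=F_{X_k}$. Put $S_x=\{w:F_x(w)\le\min F_x+\epsilon\}$. Suppose that the sets $E_k\subset Z$ satisfy

$$P(w\in S_{X_{k-1}}\mid X_k=x)\le\tfrac12\tag{6}$$

whenever $x\in E_k$, $P(X_k=x)>0$ and $w\in S_x$. Then, for the loss $\ell(w,x)=F_x(w)$, every learner that is $\epsilon$-consistent on $\mathcal H$ satisfies

$$\sup_{\mathcal H}EU\ge\frac12\sum_{k=1}^nP(X_k\in E_k).$$

*Proof.* For $P(X_k=x)>0$, let $\gamma_{k,x}$ be the law of $(X_k,\dots,X_n)$ given $X_k=x$. Given $p_k,\dots,p_{n-1}\in(0,1)$, define a Markov chain on the support of $\gamma_{k,x}$, started from $\gamma_{k,x}$, as follows.

At each time, alarms $k,\dots,n-1$ ring independently with probabilities $p_k,\dots,p_{n-1}$. If $i$ is the smallest alarm that rings, keep $x_k,\dots,x_i$ and resample the rest of the path according to $\gamma_{i,x_i}$. If none rings, keep the path.

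This chain is stationary. Its transition probabilities are positive because of alarm $k$; for $k=n$ it has only one state. Its last coordinate is therefore a sequence in $\mathcal H$, whose law we call $Q_{k,x}$. By the martingale property, the expected risk under $Q_{k,x}$ is $F_x$.

Fix $\delta\in(0,1)$ and choose the parameters for $k=n,n-1,\dots,0$, with $T_{n+1}=1$. Once $p_k,\dots,p_{n-1}$ are fixed, consistency provides $T_k>T_{k+1}$ such that

$$Q_{k,x}(w_{T_k}\in S_x)\ge1-\delta\quad\text{for all of the finitely many }x.\tag{7}$$

If $k\ge1$, set $p_{k-1}=\delta/(nT_k)$.

Run the learner on $Q_{0,X_0}$, and identify the initial hidden path with $(X_0,\dots,X_n)$. Let $w^{(k)}$ be the output at time $T_k$ of a second run that uses the same randomness but ignores alarms $0,\dots,k-1$. Then

$$P(w^{(k)}\ne w_{T_k})\le T_k\sum_{i<k}p_i\le\delta.\tag{8}$$

Given $X_0,\dots,X_k$, the observations of the second run have law $Q_{k,X_k}$. So $w^{(k)}$ is conditionally independent of $X_{k-1}$ given $X_k$. By (6) and (7),

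$$P(w^{(k)}\notin S_{X_{k-1}})\ge\tfrac12P(X_k\in E_k)-\delta.$$

On the other hand, $w^{(k-1)}\in S_{X_{k-1}}$ with probability at least $1-\delta$. Using (8) twice, we obtain

$$P(w_{T_k}\ne w_{T_{k-1}})\ge\tfrac12P(X_k\in E_k)-4\delta.$$

The intervals $(T_k,T_{k-1}]$ are disjoint. Sum over $k$ and let $\delta\to0$. □

**Theorem 3.2:** Let $D$ be a closed ball of radius $R$ in $\mathbb R^d$, where $d\ge2$. Let $\Lambda R\ge M$ and $0<\epsilon<M/3600$. There is a loss on a finite set $Z$, smooth in $w$ and satisfying Assumption 2.3, with the following property. For every learner that is $\epsilon$-consistent on $\mathcal H$, some sequence in $\mathcal H$ gives

$$EU\ge10^{-9}\,\frac{dM}\epsilon\log\frac{\Lambda R}\epsilon.\tag{9}$$

*Proof.* By scaling, take $D$ to be the unit ball, $M=1$ and $\Lambda\ge1$. We build a martingale that runs through order $1/\epsilon$ rounds on average, each forcing order $d\log(\Lambda/\epsilon)$ updates.

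**Step 1: a tree of bumps.** Put

$$q=\frac1{1200},\qquad a_l=\frac{q^l}3,\qquad r_l=\frac{600^{-l}}3.$$

Choose $h\ge0$ with $a_{h+2}\le\epsilon<a_{h+1}$, and write $a=a_{h+1}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[3,\infty)$, and has $|\chi'|\le1$. The *bump* with center $c$ and radius $r$ is $\chi(|w-c|/r)$. Its *core* is the closed ball of radius $r$ about $c$, and its *range* is the open ball of radius $3r$.

A ball of radius $r$ contains at least $(r/(4s))^d$ disjoint open balls of radius $s\le r/2$. To see this, take a maximal $2s$-separated set in the concentric ball of radius $r/2$ and compare volumes.

We can therefore build a tree with levels $0,\dots,h$ as follows. A node $u$ of level $l$ carries a bump $\psi_u$ of radius $r_l$, and the root is centered at $0$. A node of level $l<h$ has $2500\le50^d$ ordered children, whose ranges are disjoint and lie in its core.

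In the core of each leaf we place $2^{m+1}$ bumps of radius $a/\Lambda$ with disjoint ranges, called *sites*. We may take $m+1=\lfloor d\log_2(100\cdot2^h\Lambda)\rfloor$. Since $\log_2(1/\epsilon)\le11(h+5)$,

$$m\ge d(h+5+\log_2\Lambda)\ge\frac d{11}\log\frac\Lambda\epsilon.\tag{10}$$

We consider functions $F=\sum\theta_u\psi_u$, summed over nodes and sites, with $|\theta_u|\le a_l-a_{l+1}$ at level $l$ and $|\theta_u|\le a$ at sites. A point lies in at most one range of each level and in at most one site range, so $|F|\le a_0<1$.

The gradient of each term vanishes outside its range and on its core. The remaining shells are pairwise disjoint. Hence $|\nabla F|\le\max(\max_la_l/r_l,\Lambda)=\Lambda$.

**Step 2: the martingale.** All coefficients start at $0$. We use two random operations.

A *round* at a leaf consists of moves $0,\dots,m$. Move $0$ picks a uniform ordered pair of distinct sites and gives them the coefficients $-a$ and $a$. Move $i\ge1$ picks a uniform ordered pair of disjoint sets of $2^{i-1}$ unused sites and gives them $-a$ and $a$ respectively. Let $A_i$ be the set of negative sites of this leaf after move $i$, so that $|A_i|=2^i$.

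A *toss* at a node $u$ of level $l$ succeeds with probability $1-q$ and then sets $\theta_u=a_{l+1}$. Otherwise it fails and sets $\theta_u=-(a_l-a_{l+1})$.

A *visit* to $u$ is defined recursively.

- If $u$ is a leaf, perform a round and then toss at $u$. The outcome of the visit is that of the toss.
- Otherwise, visit the children in order until one of these visits fails. If none fails, the visit to $u$ succeeds without a toss. If one fails, toss at $u$, and the outcome of the visit is that of the toss.

We visit the root. Let $X_k$ record the coefficients after $k$ moves or tosses, together with the node and the type of the last step (its move number, or "toss"). The state stays fixed once the procedure ends, which happens within a deterministic number $n$ of steps. Then $X_k$ is a finite Markov chain.

Moves have mean zero by symmetry. A toss has mean $a_{l+1}-qa_l=0$. So the corresponding functions $F_{X_k}$ form a martingale.

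**Step 3: verification of (6).** Let $F^u$ be the sum of the terms belonging to $u$, its descendants and their sites. We claim that at the end of a visit to a node $u$ of level $l$,

$$F^u\ge0\ \text{ after a success},\qquad F^u\ge-a_l\ \text{ after a failure}.$$

We use induction from the leaves. The claim is clear if there is no toss. Just before a toss, $F^u$ vanishes outside the core of $u$, and $F^u\ge-a_{l+1}$ because the children or sites have disjoint ranges. Since $\psi_u=1$ on the core and $0\le\psi_u\le1$, both cases follow.

During a round at a leaf, the leaf and its ancestors have coefficient $0$. Every subtree branching off the path to this leaf is either untouched or has been visited with success, and its range is disjoint from that of the leaf. So after move $i$ we have $\min F=-a$, and $F\ge0$ outside the ranges of the sites in $A_i$. Since $a>\epsilon$, each point of $S_{X_k}$ lies in the range of exactly one site of $A_i$.

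Let $E_k$ be the set of states whose last step was a move $i\ge1$. Given the history before a round, the law of the round is invariant under permutations of the sites of its leaf. Hence, given $X_k=x\in E_k$, the set $A_{i-1}$ is a uniformly chosen half of $A_i$. A point of $S_x$ can lie in $S_{X_{k-1}}$ only if its site belongs to $A_{i-1}$. This proves (6).

**Step 4: counting the rounds.** Let $f_l$ be the probability that a visit at level $l$ fails. Then

$$f_h=q,\qquad f_l=q\bigl(1-(1-f_{l+1})^{2500}\bigr).$$

Since $(1-q/2)^{2500}<1/2$, induction gives $f_0\ge q/2$.

Let $\Gamma$ be the number of rounds. The visit to the root fails only if some round is immediately followed by $h+1$ failed tosses. For any given round, this has conditional probability $q^{h+1}$. Therefore $f_0\le q^{h+1}E\Gamma$, and

$$E\Gamma\ge\frac{q^{-h}}2\ge\frac{q^2}{6\epsilon}.$$

Each round contains $m$ moves with $i\ge1$. Lemma 3.3 and (10) now give

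$$\sup_{\mathcal H}EU\ge\frac m2E\Gamma\ge\frac{q^2}{132}\cdot\frac d\epsilon\log\frac\Lambda\epsilon.$$

As $q^2/132>10^{-9}$, this proves (9). □

Combining the two theorems with (2) determines the optimal order.

**Corollary 3.1:** Let $D,M,\Lambda,\epsilon$ be as in Theorem 3.2. Let $\mathcal P$ be $\mathcal H$, the stationary \*-mixing sequences, or the stationary ergodic sequences. Then

$$10^{-9}\,\frac{dM}\epsilon\log\frac{\Lambda R}\epsilon\ \le\ \sup_\ell\ \inf_{\text{learners}}\ \sup_{\mathcal P}EU\ \le\ 2400\,\frac{dM}\epsilon\log\Bigl(2+\frac{8\Lambda R}\epsilon\Bigr).$$

Here $\ell$ ranges over the losses satisfying Assumption 2.3, and the learners are those that are $\epsilon$-consistent on $\mathcal P$. LRS attains the upper bound.

**Remark 3:** For $d=1$ our bounds differ by a logarithmic factor. Take $D=[-1,1]$, $F_x(w)=xw$, $\epsilon<1/2$ and $X_0=2\epsilon$. From $\pm2\epsilon$, move to $\mp2\epsilon$ with probability $(1-2\epsilon)/(1+2\epsilon)$, and otherwise move to $\pm1$ and stay there. This is a martingale, and $S_{2\epsilon}\cap S_{-2\epsilon}=\emptyset$. Lemma 3.3 with $E_k=\{\pm2\epsilon\}$ and $n\to\infty$ gives $\sup_{\mathcal H}EU\ge(1-2\epsilon)/(8\epsilon)$.

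**Remark 4:** In the proof of Lemma 3.3, $T_n$ may be taken as large as we wish. So the *time* of the last update admits no distribution-free bound, although the *number* of updates does.

## 4 Comparisons

In place of simulations we give two examples with proofs. The first shows that (3) requires a change of algorithm. The second shows that $\epsilon>0$ is needed.

Both use independent stationary chains $Y^{(k)}_t\in\{\pm1\}$. At each time, $Y^{(k)}$ is replaced by a fresh fair sign with probability $p_k$, and is otherwise kept. Yao [23] used such families of chains for a testing problem.

We recall RSAGD [4]. Let $\eta_t$ be independent uniform points of $D$, let $\Pi_D$ be the projection on $D$, and put $\tilde w_t=\Pi_D(w_{t-1}-\mu\nabla L_t(w_{t-1}))$. RSAGD proposes whichever of $\eta_t$ and $\tilde w_t$ has the smaller value of $L_t$, preferring $\eta_t$ in a tie. It accepts the proposal if this value is at most $L_t(w_{t-1})-\epsilon$.

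**Claim 4.1:** Let $D$ be the unit ball, $0<\mu\le1$, $0<\epsilon\le\mu/1000$ and $w_0=0$. There are a smooth loss satisfying Assumption 2.3 with $M=\Lambda=1$, and a sequence in $\mathcal H$, such that with probability at least $1/2$ RSAGD makes

$$U\ge\frac12\Bigl(\frac\mu{288\epsilon}\Bigr)^d-1$$

updates.

*Proof.* A maximal $24\epsilon$-separated set containing $0$ in the ball of radius $\mu/12$ has at least $(\mu/(288\epsilon))^d$ points. From it select $x_0=0$, of level $0$, and points $x_{k,+},x_{k,-}$, of level $k=1,\dots,n$, with $n$ as large as possible. Then $n$ is at least the claimed bound.

Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball and equal to $1$ exactly at $0$, with $|\nabla\zeta|\le2$. For $z=(y_1,\dots,y_n)\in\{\pm1\}^n$ and a selected point $x$ of level $k<n$, put $g_x(z)=(x-x_{k+1,y_{k+1}})/\mu$. Then $|g_x|\le1/6$. For $0<\rho\le12\epsilon$ define

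$$\ell(w,z)=-3\epsilon\sum_{k=1}^n\zeta\Bigl(\frac{w-x_{k,y_k}}{12\epsilon}\Bigr)+\sum_{x\text{ of level}<n}\langle g_x(z),w-x\rangle\,\zeta\Bigl(\frac{w-x}\rho\Bigr).$$

Each of the two terms is $\frac12$-Lipschitz, and $|\ell|\le1$. Moreover

$$\ell(x_0,z)=0,\qquad\ell(x_{k,s},z)=-3\epsilon\mathbf 1\{y_k=s\},\qquad\nabla\ell(x,z)=g_x(z)\ \text{ at levels}<n.$$

At distance more than $\rho$ from all selected points, $\ell>-3\epsilon$.

Let $z_t=(Y_t^{(1)},\dots,Y_t^{(n)})$, $\delta=1/(4n+2)$ and $T_0=1$. For $k=1,\dots,n$, set $p_k=\delta/T_{k-1}$ and then choose $T_k>T_{k-1}$ large. Finally choose $\rho$ small. We can arrange that each of the following $2n+1$ events has probability at least $1-\delta$:

- for each $k$, the chain $Y^{(k)}$ is constant on $[1,T_{k-1}]$;
- for each $k$, it equals $Y_1^{(k)}$ during at most two thirds of $[1,T_k]$;
- no $\eta_t$ with $t\le T_n$ lies within $\rho$ of a selected point.

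With probability at least $1/2$ they all occur. On this event write $x_k=x_{k,Y_1^{(k)}}$ for $k\ge1$. If $k<n$, $t\le T_k$ and $w_{t-1}=x_k$, then $\tilde w_t=x_{k+1}$ and $L_t(\tilde w_t)=-3\epsilon<L_t(\eta_t)$. So RSAGD either stays at $x_k$ or moves to $x_{k+1}$. Since $L_{T_k}(x_k)\ge-2\epsilon$, it moves by time $T_k$. By induction it visits $x_1,\dots,x_n$. □

On the same instances, LRS with the candidates of (2) makes $O(d\epsilon^{-1}\log\epsilon^{-1})$ updates on average.

**Claim 4.2:** Let $D=[-1,1]$, $Z=\{\pm1\}$ and $\ell(w,z)=-wz$. No learner converges a.s. to a minimizer of $L$ on every stationary \*-mixing sequence.

*Proof.* Let $V_t$ be independent and uniform on $[0,1]$. Put $z_t=1$ if and only if $V_t\le(1+\theta_t)/2$, where

$$\theta_t=c+\sum_i\delta_iY_t^{(i)},\qquad\delta_i\ge0,\qquad|c|+\sum_i\delta_i\le\tfrac12.$$

Each value of $z_{n+m}$ has probability at least $1/4$. Conditioning on all variables up to time $n$ changes this probability by at most $\frac12\sum_i\delta_i(1-p_i)^m$, which tends to $0$. So every such sequence is \*-mixing.

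Suppose that a learner with the stated property exists. Set $\delta_1=1/4$ and $T_0=0$. At stage $k$, let $Q_k^\pm$ be the laws given by $\theta_t=\pm\delta_k+\sum_{i<k}\delta_iY_t^{(i)}$. Their unique minimizers are $\pm1$. Choose $T_k>T_{k-1}$ such that $Q_k^\pm(\pm w_{T_k}\le1/2)\le2^{-k}$ for both signs. Then set

$$p_k=2^{-k}/T_k,\qquad\delta_{k+1}=\min(\delta_k/2,\,p_k).$$

Now run the learner with $\theta_t=\sum_{i\ge1}\delta_iY_t^{(i)}$. Given $Y_1^{(k)}=\pm1$, couple this sequence with $Q_k^\pm$ by using the same $V_t$ and the same $Y^{(i)}$ for $i<k$. The first $T_k$ observations differ with probability at most $T_k(p_k+\delta_{k+1})\le2\cdot2^{-k}$. Hence

$$P\bigl(Y_1^{(k)}w_{T_k}\le1/2\bigr)\le3\cdot2^{-k}.$$

By the Borel–Cantelli lemma, almost surely $Y_1^{(k)}w_{T_k}>1/2$ for all large $k$. The $Y_1^{(k)}$ are independent fair signs, so $w_t$ diverges a.s. This is a contradiction. □

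## 5 Conclusion

We have turned the finite-step convergence theorem of [4] into a distribution-free quantitative result. LRS needs no mixing condition, evaluates the loss once per observation, and settles on an $\epsilon$-optimal hypothesis after $O(d\epsilon^{-1}\log\epsilon^{-1})$ updates on average. This order is optimal for $d\ge2$, whereas RSAGD can need order $\epsilon^{-d}$ updates. The bound concerns updates and not running time, and we have not optimized the constants. It remains open to close the logarithmic gap for $d=1$ and to find the optimal order for convex losses.
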